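# Where the Marginal Posterior Mode Jumps: Bias and Efficiency of Non-segmental Bayesian Change-point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The NOSE method of Zhong, Ma, Zhang and Liu finds change-points by differencing the curve of pointwise posterior modes of a step signal and applying a 3-sigma rule. We determine where this curve jumps. In the Gaussian mean-shift model with a fixed but unknown number of changes, it jumps exactly once per change. The jump sits at a posterior quantile of the location, of level $\sqrt\rho/(1+\sqrt\rho)$, where $\rho$ is the ratio of the adjacent segment lengths. For small changes, the scaled error converges to a functional of a four-dimensional Brownian bridge, with mean $\log\rho$ and mean absolute value $4\log(\rho^{1/4}+\rho^{-1/4})$. The exact mode therefore beats least squares precisely when the two segments are within a factor $3.90\ldots$ of each other. Smoothing the marginal posteriors with an explicit data-driven bandwidth removes the bias and attains the local minimax constant $4\log 2$. The 3-sigma rule selects exactly these jumps when all segments are much longer than $\sqrt n$, and this order is sharp.

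**Keywords:** Change-point, Marginal posterior mode, Minimax constant, Bessel bridge, Spike-and-slab, 3-sigma

## 1 Introduction

A Bayesian change-point analysis produces a posterior on step functions, which must then be reduced to a list of locations. The usual reductions maximize over segmentations or threshold the posterior probability of a jump at each site. The non-segmental method NOSE of Zhong et al. (2022) instead computes the posterior mode of the signal separately at every site, and reports the sites where this curve makes an unusually large step.

This raises a basic question: *where does the curve of marginal modes jump?* The theory of Zhong et al. does not address it. That theory concerns another statistic, treats differenced observations as independent, and requires diverging jump sizes for its selection results.

One might expect the answer to be the posterior median of the location. Consider, however, the segmentation of copy number data reported by Zhong et al., in which a segment of length 88 precedes one of length 979. Near their boundary, the posterior of the signal has one peak for each level. The level of the long segment is known more precisely, so its peak is narrower and, at equal mass, taller. Equating the two heights suggests that the exact mode switches when the long segment has only 23% of the mass. We prove that this mechanism governs the estimator, compute its cost, and show how to remove it.

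### 1.1 Model and prior

We observe
$$
y_i=\theta^0_i+\varepsilon_i,\qquad i=1,\dots,n,\qquad \varepsilon_i\ \text{i.i.d. } N(0,1).
$$
Here $\theta^0_i=\mu_k$ for $\tau_{k-1}<i\le\tau_k$, with $0=\tau_0<\dots<\tau_{K+1}=n$. Write
$$
n_k=\tau_k-\tau_{k-1},\qquad \delta=\min_k n_k,\qquad \Delta_k=\mu_{k+1}-\mu_k .
$$

For a generic signal $\theta$, let $d_t=\theta_{t+1}-\theta_t$ and $S=\{t:d_t\ne0\}$. The prior draws $|S|$ from a law $\pi_n$, then $S$ uniformly given its size, and then the nonzero jumps independently from a slab density $g$. We give the baseline $\theta_1$ a flat prior, so that every $\theta_t$ has a posterior density. The posterior $\Pi(\cdot\mid y)$ uses the exact likelihood.

In the Gamma-IBP (Indian buffet process) prior of NOSE, $|S|$ is the number of active atoms among $L<n$ candidates. Given the weights, atoms are active independently, atom $l$ with probability $\eta_l=\prod_{i\le l}v_i$. Given $\alpha$, the $v_i$ are independent $\mathrm{Beta}(\alpha,1)$ variables, and $\alpha$ is Gamma with shape $a$ and scale $b$.

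### 1.2 Discrimination by marginal modes

Let $f_t$ be the posterior density of $\theta_t$ convolved with $N(0,h^2)$. The case $h=0$ gives the exact marginal density. The case $h>0$ is the limit of a Gaussian kernel estimate with bandwidth $h$ as the number of posterior draws grows. Define
$$
\hat\theta_t\in\arg\max_x f_t(x),\qquad \zeta_t=\hat\theta_{t+1}-\hat\theta_t,\qquad \hat S=\{t:|\zeta_t|>3\hat\sigma\},
$$
where $\hat\sigma$ is the sample standard deviation of $\zeta_1,\dots,\zeta_{n-1}$. The set $\hat S$ is the NOSE estimate, without post-processing.

### 1.3 Related work

**Localization of change-points.** For shrinking jumps, least squares has the limit law of the maximizer of $\mathbb B(u)-|u|/2$, where $\mathbb B$ is a two-sided Brownian motion (Yao, 1987; Bai and Perron, 1998). Verzelen et al. (2023) obtain the optimal rate $\Delta_k^{-2}$ up to constants, for arbitrary $K$ and weaker signals than ours.

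On the Bayesian side, Lian (2010) proves consistency for the number of changes. The localization bounds of Cappello et al. (2023) and Berlind et al. (2025) are optimal up to a logarithmic factor. Limit laws are known when the number of changes is given (Ibragimov and Has'minskii, 1981; Shimizu, 2022; Grønneberg et al., 2026). We obtain a limit law and the optimal constant for a Bayesian procedure that is not told $K$.

**Marginal modes and posterior quantiles.** Sitewise maximization of posterior marginals is classical in image analysis (Marroquin et al., 1987). For a single change between two known levels, it gives the posterior median of the location. The effect studied here arises because the levels are unknown and continuous, and we know of no earlier analysis of it.

The superiority of Bayes estimators over maximum likelihood in the limit experiment is classical (Ibragimov and Has'minskii, 1981). Paranjape and Rubin (1975) found the law of the posterior median in that experiment. Our description of all quantiles rests on the time change of Lamperti (1972) and on a property of Bessel bridges from Pitman and Yor (1982).

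Section 2 states the asymptotic results, Section 3 treats the bandwidth and two alternative summaries, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Asymptotic behavior of the mode curve

We work along any sequence of signals and priors satisfying the following assumptions, in which $B\ge1$ is a constant.

**(A1)** The number $K\ge1$ is fixed. For some $\Delta=\Delta(n)\in(0,1]$, we have $\Delta\le|\Delta_k|\le B\Delta$ for all $k$, and $\delta\Delta^2/\log^2 n\to\infty$.

**(A2)** The slab is a fixed positive density with $|g'|\le Bg$ and $g''\le Bg$ in the sense of distributions. Moreover,
$$
\pi_n(K)\ge n^{-B},\qquad \pi_n(K+1)\le B\pi_n(K),\qquad \max_{m>K}\pi_n(m)\le B\pi_n(K)\log n .
$$

**(A3)** The bandwidth satisfies $0\le h=o(\Delta/\sqrt{\log n})$.

Cauchy and Laplace slabs satisfy (A2). So does the dimension prior of NOSE.

**Lemma 1 (Gamma-IBP prior).** *Let $K+2\le L<n$. Suppose that $(a,b)$ is fixed, or that $a=c_1L^{-c_3}$ and $b=c_2L^{c_4}$ with positive constants $c_i$ and $L\to\infty$. Then $\pi_n$ satisfies (A2), and $\pi_n(K+1)\asymp\pi_n(K)$.*

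#### Notation

For $|u|\le\delta/2$, let $X_k(u)$ be the log-likelihood ratio for moving $\tau_k$ to $\tau_k+u$, with all other parameters held at their true values. It is a two-sided random walk with $N(-\Delta_k^2/2,\Delta_k^2)$ steps away from zero. Extend it to $\mathbb Z$ with fresh independent steps. The walks $X_1,\dots,X_K$ are independent.

The *oracle posterior* of $\tau_k$ is $p_k(t)\propto e^{X_k(t-\tau_k)}$. Its distribution function is $F_k$ and its quantiles are $Q_k(q)=\min\{t:F_k(t)\ge q\}$. Finally, put
$$
s_k=(n_k^{-1}+h^2)^{1/2},\qquad q_k=\frac{s_{k+1}}{s_k+s_{k+1}},\qquad \omega_k=\log\frac{s_{k+1}}{s_k}.
$$

### 2.1 Location of the jumps

Let $\hat\tau_1<\dots<\hat\tau_K$ be the positions of the $K$ largest values of $|\zeta_t|$. Theorem 3 will show that the 3-sigma rule finds them without knowing $K$.

**Theorem 1 (One jump per change, at a posterior quantile).** *Under (A1)–(A3), for each $k$,*
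$$
\zeta_{\hat\tau_k}/\Delta_k\xrightarrow{p}1,\qquad \Delta^2\{\hat\tau_k-Q_k(q_k)\}\xrightarrow{p}0 .
$$
*The remaining increments satisfy*
$$
\max_{t\notin\{\hat\tau_1,\dots,\hat\tau_K\}}|\zeta_t|=O_P(\Delta/\delta)+o_P(\Delta/\sqrt n).
$$

If $\Delta$ is bounded away from zero, then $\hat\tau_k=Q_k(q_k)$ with probability tending to one. If $\Delta\to0$, the posterior of the location spreads over about $\Delta^{-2}$ sites, yet the mode still makes the whole jump in one step.

The delicate point is that the curve does not switch back and forth. For small $\Delta$, our bound on the total mass of overfitted models is much larger than the mass moved between the two peaks in one step. We therefore need a site-by-site bound on those models, given in Proposition 1(iv).

### 2.2 Limit distribution and bias

Let $\mathcal L(u)=\exp\{\mathbb B(u)-|u|/2\}$, and let $\xi_q$ be the $q$-quantile of the random density $\mathcal L/\int\mathcal L$.

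**Theorem 2 (Limit law).**

*(i) Let $\mathbf b$ be a standard Brownian bridge in $\mathbb R^4$, and let $U$ be an independent uniform variable on $(0,1)$. Then*
$$
(\xi_q)_{0<q<1}\overset{d}{=}\Big(4\int_U^q\frac{dv}{\|\mathbf b(v)\|^2}\Big)_{0<q<1}.
$$
*In particular, $E\xi_q=2\log\{q/(1-q)\}$ and $E|\xi_q|=-2\log\{q(1-q)\}$.*

*(ii) Under (A1)–(A3), if $\Delta\to0$ and $q_k\to q\in(0,1)$, then $\Delta_k^2(\hat\tau_k-\tau_k)\xrightarrow{d}\xi_q$.*

*(iii) Under (A1)–(A3), if $|\omega_k|\to\infty$, then*
$$
\frac{\Delta_k^2(\hat\tau_k-\tau_k)-2\omega_k}{\sqrt{8|\omega_k|}}\xrightarrow{d}N(0,1).
$$

*The limits for different $k$ are independent.*

Setting $h=0$ gives $2\omega_k=\log(n_k/n_{k+1})$, and hence the following corollary.

**Corollary 1 (Bias of the exact mode).** *Assume (A1) and (A2), and let $h=0$, $\Delta\to0$ and $n_k/n_{k+1}\to\rho\in(0,\infty)$. The limit law of $\Delta_k^2(\hat\tau_k-\tau_k)$ has mean $\log\rho$ and mean absolute value $4\log(\rho^{1/4}+\rho^{-1/4})$.*

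Thus the longer segment encroaches on the shorter one. For comparison, the least squares limit has density $\frac32e^{|x|}\Phi(-\frac32\sqrt{|x|})-\frac12\Phi(-\frac12\sqrt{|x|})$ (Yao, 1987), whose mean absolute value is $3$.

| $\rho$ | 1 | 2 | 4 | 16 | 100 |
|---|---|---|---|---|---|
| Quantile level | 0.500 | 0.586 | 0.667 | 0.800 | 0.909 |
| Mean | 0 | 0.693 | 1.386 | 2.773 | 4.605 |
| Mean absolute value | 2.773 | 2.832 | 3.008 | 3.665 | 4.986 |

*Table 1: The limit law of the scaled error of the exact mode.*

In mean absolute value, the exact mode beats least squares if and only if $\max(\rho,1/\rho)<3.90\ldots$. If $n_k/n_{k+1}$ is a power of $n$, Theorem 2(iii) shows that its error has exact order $\Delta^{-2}\log n$, so even the optimal rate is lost.

### 2.3 Exactness of the 3-sigma rule

**Theorem 3 (The $\sqrt n$ threshold).** *Assume (A1)–(A3).*

*(i) If $\delta/\sqrt n\to\infty$, then $P(\hat S=\{\hat\tau_1,\dots,\hat\tau_K\})\to1$.*

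*(ii) If $\delta/\sqrt n\to0$, $\Delta\to0$, and two adjacent segments have lengths $O(\delta)$, then $|\hat S|\to\infty$ in probability.*

Part (i) excludes both false positives and false negatives, with no merging of nearby detections. When the segments have lengths of order $n$, it covers all jumps with $\Delta\gg n^{-1/2}\log n$.

The failure in part (ii) comes from the threshold. Next to a change, the mode moves by steps of order $\Delta/\delta$, whereas $3\hat\sigma$ has order $\Delta/\sqrt n$.

## 3 Bayesian implementation

#### Choice of the bandwidth

By Theorem 1, the bandwidth used to read off the mode affects the estimator at first order. If $h$ dominates every $n_k^{-1/2}$, the peaks have nearly equal widths and $q_k\to1/2$. Let $\hat\delta$ be the posterior median of the length of the shortest segment, and set
$$
\hat h=(\log n/\hat\delta)^{1/2}.
$$
Let $\Theta_{n,k}$ consist of the signals obtained from $\theta^0$ by moving $\tau_k$ by at most $\delta/2$. For an estimator $\tilde\tau$, define
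$$
R_{n,M}(\tilde\tau)=\max_{\theta\in\Theta_{n,k}}E_\theta\big[\Delta_k^2|\tilde\tau-\tau_k(\theta)|\wedge M\big].
$$

**Theorem 4 (Exact local minimaxity).** *Assume (A1), (A2) and $\Delta\to0$, and use the bandwidth $\hat h$. Then Theorems 1 and 3 hold with $q_k=1/2$, and $\Delta_k^2(\hat\tau_k-\tau_k)\xrightarrow{d}\xi_{1/2}$ whatever the ratios of the segment lengths. Moreover,*
$$
\lim_{M\to\infty}\lim_{n\to\infty}R_{n,M}(\hat\tau_k)=4\log2=\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{\tilde\tau}R_{n,M}(\tilde\tau).
$$

The infimum includes estimators that know $K$, all levels and all other locations. When $\delta\gg\sqrt n$, the smoothed 3-sigma rule matches them without any of this information.

#### Other marginal summaries

One might try to avoid the bias by using jump probabilities or marginal medians. For small changes, neither isolates the jump at a single site.

**Theorem 5 (Jump probabilities and marginal medians).** *Assume (A1) and (A2).*

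*(i) We have $\max_t\Pi(d_t\neq0\mid y)=O_P(\Delta^2)$.*

*(ii) Let $m_t$ be the posterior median of $\theta_t$. If $\pi_n(K+1)\asymp\pi_n(K)$ and $n\Delta^3\to0$, then $\max_t|m_{t+1}-m_t|=o_P(\Delta)$.*

When $\Delta\to0$, any fixed threshold on the jump probabilities thus detects nothing. When $\Delta\ll n^{-1/3}$, the median curve spreads each jump over a diverging number of sites.

## 4 Discussion

Two conclusions stand out.

i) The marginal mode turns a diffuse posterior for a location into one step of the correct height. This is why differencing it can detect small changes.

ii) The position of that step depends on the widths of the competing peaks. Equalizing the widths turns a biased estimator into an exactly efficient one.

The results concern fixed $K$, comparable jump sizes and Gaussian noise of known variance, and they do not account for Monte Carlo error. Assumption (A1) is one logarithmic factor stronger than the usual condition $\delta\Delta^2\gg\log n$. In other regular models, we expect $n_k$ to be replaced by the total Fisher information of segment $k$, but we have not proved this.

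# Appendix

## A.1 Proofs

"With high probability" (w.h.p.) means on an event whose probability, for large $n$, can be made arbitrarily close to one by the choice of constants. On such an event, the constants $c,C$ and the $o(1)$ terms are deterministic and uniform in $t$, $x$ and $S$. We write $\Pi$ for $\Pi(\cdot\mid y)$.

### A.1.1 Proof of Lemma 1

We have $E(\eta_l\mid\alpha)=\{\alpha/(1+\alpha)\}^l$. Hence
$$
P(|S|\ge1\mid\alpha)\le\alpha,\qquad P(|S|\le K+1\mid\alpha)\le\sum_{l\le K+2}\{1-E(\eta_l\mid\alpha)\}\le C/\alpha .
$$
Given $\alpha$ and the first $m$ weights, the expected number of active atoms after the $m$th is at most $\alpha$. So $P(|S|=m\mid\alpha)\ge(1-\alpha)E(\eta_1\cdots\eta_m\mid\alpha)\ge c$ for $m\in\{K,K+1\}$ and $\alpha\in[1/4,1/2]$. This settles the case of fixed $(a,b)$.

In the other case $a\to0$ and $b^a\to1$, so the density of $\alpha$ is of order $a\alpha^{a-1}e^{-\alpha/b}$. Integrating the bounds gives $\pi_n(K)\asymp\pi_n(K+1)\asymp a$ and $\sum_{m\ge1}\pi_n(m)\le Ca\log b$. ∎

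### A.1.2 The posterior of the support

A support $S$ cuts $\{1,\dots,n\}$ into intervals, called its *pieces*. For an interval $I$, let $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$ and $Z_I=\varepsilon(I)/\sqrt{|I|}$, and let $\bar y_I$ be the mean of $y$ on $I$. With a large constant $A$, put
$$
\lambda=\sqrt{6\log n},\qquad r=\frac{A\log n}{\Delta^2},\qquad \kappa=\sqrt{\frac{\log n}{n}},\qquad \kappa'=\kappa\Big(\Delta^2+\frac{\log n}{\sqrt n}\Big),
$$
$$
D(S)=\Delta^2\sum_{k=1}^K\min\{\operatorname{dist}(\tau_k,S),\delta/4\},\qquad s_*=\max_ks_k .
$$
Assumptions (A1) and (A3) give
$$
r=o(\delta),\qquad \kappa=o(\sqrt{\delta/n}),\qquad \kappa'=o(\Delta^2\sqrt{\delta/n}),\qquad s_*\sqrt{\log n}=o(\Delta). \tag{1}
$$
Call $S$ *near* if $\operatorname{dist}(\tau_k,S)\le r$ for every $k$. The near supports of size $K$ form the *core* $\mathcal C$, and the larger near supports form $\mathcal E$.

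**Proposition 1 (Posterior of the support).** *If $A$ is large enough, then w.h.p.:*

*(i) $\Pi(S\text{ is not near})\le n^{-10}$;*

*(ii) $\Pi(T)=(1+o(1))\prod_kp_k(t_k)$ for all $T=\{t_1<\dots<t_K\}\in\mathcal C$;*

*(iii) $\Pi(\mathcal E)\le C\kappa$;*

*(iv) $\max_t\Pi(S\in\mathcal E,\ t\in S)\le C\kappa'$.*

**Proof.** For a large constant $M$, the following hold w.h.p.

- **(E1)** $|Z_I|\le\lambda$ for all intervals $I$.
- **(E2)** $|Z_I|\le M$ whenever $I\subset(\tau_{k-1}-\delta/4,\tau_k+\delta/4]$ and $|I|\ge n_k/4$.
- **(E3)** $\Delta|\varepsilon(I)|\le M+\Delta^2|I|/(16BK)$ whenever $I=(i,i']$ with $i\le\tau_k\le i'$. The same holds for the extended noise defining $X_k$.
- **(E4)** $\sum_i(\varepsilon_i-\bar\varepsilon)^2\le n+n^{2/3}$.

These follow, respectively, from a union bound, Kolmogorov's inequality, the exponential martingale inequality on each side of $\tau_k$, and Chebyshev's inequality. Call their intersection $\Omega$. By (E3),
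$$
-BM-B^2\Delta^2|u|\le X_k(u)\le BM-\Delta^2|u|/4,\qquad \sum_ue^{X_k(u)}\asymp\Delta^{-2}. \tag{2}
$$
We take $A\ge44$, so that $p_k$ has mass $O(n^{-11})$ outside $[\tau_k-r,\tau_k+r]$.

Let $\ell(\theta)$ be the log-likelihood ratio against $\theta^0$, and let $\varpi(m)=\pi_n(m)/\binom{n-1}{m}$. Then $\Pi(S)$ is proportional to
$$
W(S)=\varpi(|S|)\int e^{\ell(\theta)}\prod_{t\in S}g(d_t)\,d\theta_1\,dd_S
=\varpi(|S|)\,e^{\ell_S}\,G_S\prod_I(2\pi/|I|)^{1/2}.
$$
The last product runs over the pieces of $S$. Here $\ell_S$ is the maximum of $\ell$ over signals constant on the pieces, and $G_S$ is the mean of $\prod g(d_t)$ when the levels are independent $N(\bar y_I,1/|I|)$.

*Step 1: the core.* Let $\theta^T$ have the true levels and changes at $T\in\mathcal C$, and let $I_j$ be the $j$th piece of $T$. Then
$$
\ell_T=\sum_kX_k(t_k-\tau_k)+\frac12\sum_j|I_j|(\bar y_{I_j}-\mu_j)^2 .
$$
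Let $\bar y_j$ be the mean on the $j$th true segment. By (E2), $|\bar y_j-\mu_j|\le Mn_j^{-1/2}$. Applying (E3) at the two ends of that segment, and using $D(T)\le KA\log n$, gives
$$
|I_j|=(1+o(1))n_j,\qquad |\bar y_{I_j}-\bar y_j|\le C\,\frac{1+D(T)}{\Delta n_j}=o(n_j^{-1/2}). \tag{3}
$$
Since $\log g$ is Lipschitz, $G_T=(1+o(1))\prod_kg(\Delta_k)\asymp1$. Writing $S_0$ for the true support, we obtain
$$
W(T)=(1+o(1))W(S_0)\prod_ke^{X_k(t_k-\tau_k)},\qquad
\sum_{T\in\mathcal C}W(T)\asymp\varpi(K)\Delta^{-2K}\prod_jn_j^{-1/2}. \tag{4}
$$
Thus (ii) will follow from (i) and (iii).

*Step 2: very large supports.* On $\Omega$, the integral of $e^{\ell(\theta)}$ over $\theta_1$ is at most $Cn^3$ times the likelihood ratio of the centered data. The expectation of that ratio on (E4) is $P\{\chi^2_{n-1}(\nu)\le n+n^{2/3}\}$, with noncentrality $\nu\ge\|d-d^0\|^2/4$.

Given $|S|>n^{3/4}$, a binomial bound shows that $\nu\ge cn^{3/4}$ outside prior probability $e^{-cn^{3/4}}$. For such $\nu$, the chi-square probability is at most $e^{-c\sqrt n}$. By (4) and Markov's inequality, $\Pi(|S|>n^{3/4})\le e^{-c\sqrt n}$ w.h.p. For the rest of this proof, $|S|\le n^{3/4}$.

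*Step 3: a majorant.* Let $P_S$ be the projection that averages over pieces, and let $\psi=\theta^0-P_S\theta^0$. Then
$$
\ell_S=\tfrac12\sum_IZ_I^2-\langle\varepsilon,\psi\rangle-\tfrac12\|\psi\|^2 .
$$
If $m=\min\{\operatorname{dist}(\tau_k,S),\delta\}$, the window $(\tau_k-m,\tau_k+m]$ lies in one piece, so $\|\psi\|^2\ge m\Delta^2/2$. Consequently $\|\psi\|^2\ge D(S)/(2K)$.

Suppose some $\operatorname{dist}(\tau_k,S)\ge\delta/4$. Then $\|\psi\|^2\gg\log n$. Since $\psi$ has at most $2K$ nonzero constant stretches, (E1) gives $|\langle\varepsilon,\psi\rangle|\le\lambda\sqrt{2K}\|\psi\|\le\|\psi\|^2/4$.

Otherwise, choose for each $k$ a point $t_k\in S$ closest to $\tau_k$, and call $T=\{t_k\}$ the *skeleton* of $S$. The interval $J_k$ between $t_k$ and $\tau_k$, if nonempty, lies in a piece $I_k'$ covered by (E3). Since $\psi=(\mathrm{Id}-P_S)(\theta^0-\theta^T)$,
$$
|\langle\varepsilon,\psi\rangle|\le\sum_k|\Delta_k|\Big(|\varepsilon(J_k)|+\frac{|J_k|}{|I_k'|}|\varepsilon(I_k')|\Big)\le2BKM+\frac{D(S)}{8K}.
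$$
The slab is bounded. In both cases, therefore, (4) gives on $\Omega$
$$
\Pi(S)\le V(S):=C^{|S|+1}\frac{\varpi(|S|)}{\varpi(K)}\,\Delta^{2K}e^{-D(S)/(8K)}\prod_jn_j^{1/2}\prod_I\frac{e^{Z_I^2/2}}{\sqrt{|I|}}. \tag{5}
$$

*Step 4: proof of (i) and (iii).* For fixed $S$, the $Z_I$ are independent, and $E[e^{Z_I^2/2};|Z_I|\le\lambda]\le\lambda$. We also have
$$
\sum_{\substack{l_0+\dots+l_j=N\\ l_i\ge1}}\ \prod_il_i^{-1/2}\le\frac{C^{j+1}N^{(j-1)/2}}{\sqrt{j!}}. \tag{6}
$$
Indeed, $l^{-1/2}$ is at most twice the coefficient of $z^l$ in $(1-z)^{-1/2}$. So the sum is at most $2^{j+1}\Gamma(N+\frac{j+1}2)/\{\Gamma(\frac{j+1}2)N!\}$, and it is empty unless $j<N$.

A support that is not near has $D(S)\ge A\log n$. Also $\varpi(m)\le C^{m+1}m!/n^m$ and $\varpi(K)\ge n^{-B-K}$. The sum of $E[V(S);\Omega]$ over such supports is therefore at most
$$
n^{C-A/(8K)}\sum_{m\le n^{3/4}}(C\lambda)^{m+1}(m!/n^m)^{1/2}\le n^{-11}
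$$
for large $A$. Markov's inequality gives (i).

Let $\mathcal E_j$, $j\ge1$, be the supports of size $K+j$ that have a skeleton. Fix the skeleton, whose $k$th piece has length at least $n_k/2$, and place $j_k$ further points in that piece. By (6) and $\prod_kj_k!\ge j!/(K+1)^j$, the sum of $\prod_I|I|^{-1/2}$ over all placements is at most $C^j(n^j/j!)^{1/2}\prod_kn_k^{-1/2}$. Furthermore,
$$
\sum_Te^{-D(T)/(8K)}\le C\Delta^{-2K},\qquad \frac{\varpi(K+j)}{\varpi(K)}\le\frac{C^jj!}{n^j}\,\frac{\pi_n(K+j)}{\pi_n(K)}.
$$
When $j=1$, all pieces but one are covered by (E2). It follows that $\sum_{S\in\mathcal E_j}E[V(S);\Omega]\le\chi_j$, where
$$
\chi_1=C\kappa,\qquad \chi_j=(C\lambda)^{K+j+3}(j!/n^j)^{1/2}\quad(j\ge2).
$$
Since $\sum_{j\le n^{3/4}}j^2\chi_j\le C\kappa$, Markov's inequality gives (iii).

*Step 5: proof of (iv).* Fix $t\in S\in\mathcal E$, and let $N$ be the length of the shorter piece adjacent to $t$. Slide $t$ to $t+i$, where
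$$
0\le i\le\min(N/\log^2n,\ \Delta^{-2}).
$$
The new support $S'$ still has a skeleton, and $D$ changes by at most $K$. The two affected lengths change by factors $1+o(1)$. By (E1), each affected $Z_I$ changes by $O(\lambda/\log n)$, so its square changes by $O(1)$. Hence $V(S)\le CV(S')$.

Now average over $i$. The reciprocal of the number of choices is at most $\Delta^2+\min(1,\log^2n/N)$. For fixed $t$, the pair $(S',t+i)$ determines $S$. Therefore, on $\Omega$,
$$
\max_t\sum_{S\in\mathcal E:\,t\in S}V(S)\le C\sum_{j\ge1}\sum_{S'\in\mathcal E_j}V(S')\sum_{I\text{ piece of }S'}\Big\{\Delta^2+\min\Big(1,\frac{\log^2n}{|I|}\Big)\Big\}.
$$
We take expectations as in Step 4. The terms $\Delta^2$ contribute at most $C\Delta^2\sum_jj\chi_j$. So do the pieces $I$ that are whole pieces of the skeleton, because $\log^2n/\delta\le\Delta^2$.

Any other piece $I$ has a neighbor inside the same piece of the skeleton. Put $u(l)=l^{-1/2}\min(1,\log^2n/l)$. Then $\sum_lu(l)\le C\log n$ and $u(l)\le(\log n)/l$. Splitting the sum at $l=N'/2$ gives
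$$
\sum_{l<N'}u(l)(N'-l)^{-1/2}\le C(N')^{-1/2}\log n .
$$
Merging $I$ with its neighbor thus replaces the placement sum for $j$ points by $C\log n$ times that for $j-1$ points. These terms contribute at most $Cn^{-1/2}\log n\sum_jj^{3/2}\chi_j$. The total expectation is at most $C\kappa'$, and (iv) follows. ∎

By (2) and Proposition 1(ii), w.h.p.,
$$
\sum_{T\in\mathcal C}\Pi(T)\{1+D(T)\}\le C,\qquad \max_t\sum_{T\in\mathcal C:\,t\in T}\Pi(T)\{1+D(T)\}\le C\Delta^2. \tag{7}
$$

### A.1.3 Proof of Theorem 1

We need two further lemmas. Let $\Lambda_k(t)=\log[F_k(t)/\{1-F_k(t)\}]$.

**Lemma 2 (Crossing of a level).** *Let $\omega=\omega(n)$ be any real sequence, and let $\epsilon_n\to0$.*

*(a) W.h.p., $p_k(t)\ge c\Delta^2e^{-|\omega|}$ whenever $\Lambda_k(t-1)$ and $\Lambda_k(t)$ both lie in $[\omega-1,\omega+1]$.*

*(b) The number of $t$ with $|\Lambda_k(t)-\omega|\le\epsilon_n$ is $o_P(\Delta^{-2})$.*

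*(c) Let $Q=\min\{t:\Lambda_k(t)\ge\omega\}$. If $|\omega|\to\infty$, then $\{\Delta_k^2(Q-\tau_k)-2\omega\}/\sqrt{8|\omega|}\xrightarrow{d}N(0,1)$.*

**Proof.** Translate $\tau_k$ to $0$ and drop the index from $X,p,F,\Lambda$. By reflection and passage to subsequences, we may assume that $\omega\ge0$, that $\omega$ is bounded or diverges, and that $\Delta$ vanishes or is bounded below.

If $\omega$ is bounded, put $\sigma=0$. By (2), $|\Lambda(t)-\omega|\le1$ forces $|t|\le C\Delta^{-2}$, and $p(t)\ge c\Delta^2$ in that range.

If $\omega\to\infty$, let $\sigma$ be the first $t\ge0$ with $X(t)\le M'-\omega$, for a constant $M'$. For a walk whose steps $Y$ have positive mean, the expected overshoot of any nonnegative level is at most $EY^2/EY$ (Lorden, 1970). Applied to $-X$, this bound is $O(1)$. Hence w.h.p. $p(\sigma)\asymp\Delta^2e^{M'-\omega}$, with constants independent of $M'$. The walk after $\sigma$ is a fresh copy and obeys (2) w.h.p. So, for $i\ge0$,
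$$
1-F(\sigma)\ge ce^{M'-\omega},\qquad 1-F(\sigma+i)\le Ce^{M'-\omega-\Delta^2i/4},\qquad p(\sigma+i)\ge c\Delta^2e^{M'-\omega-B^2\Delta^2i}.
$$
For large $M'$, the first two bounds place $Q$, and every $t$ with $|\Lambda(t)-\omega|\le1$, in $(\sigma,\sigma+C\Delta^{-2}]$. The third bound gives (a).

For the sites in (a),
$$
\Lambda(t)-\Lambda(t-1)\ge\log\Big(1+\frac{p(t)}{1-F(t)}\Big)\ge c\Delta^2 .
$$
The count in (b) is therefore at most $1+C\epsilon_n\Delta^{-2}$, which suffices if $\Delta\to0$. If $\Delta$ is bounded below, only boundedly many sites $t=\sigma+i$ matter. At each, $\Lambda(t)$ equals $-\{X(t+1)-X(t)\}$ plus a variable independent of this Gaussian step. So the count is zero with probability tending to one.

For (c), embed $X(u)=\mathbb B(\Delta_k^2u)-\Delta_k^2|u|/2$ and put $\sigma'=\Delta_k^2\sigma$. Then $\sigma'/(2\omega)\to1$ in probability, and
$$
\sigma'/2-\omega=\mathbb B(\sigma')+O_P(1)=\mathbb B(2\omega)+o_P(\sqrt\omega).
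$$
Since $\Delta_k^2Q=\sigma'+O_P(1)$, the claim follows. ∎

Write $f_t=\sum_S\Pi(S)\varphi_{S,t}$, where $\varphi_{S,t}$ is the smoothed posterior density of $\theta_t$ given $S$. Let $\phi$ be the standard normal density.

**Lemma 3 (Shape of a component).** *Let $t$ lie in a piece $I$ of $S$ of length $N$. Put $v=N^{-1}+h^2$ and $z=(x-\bar y_I)/\sqrt v$. Then $\varphi=\varphi_{S,t}$ is twice continuously differentiable, and, with constants not depending on $S$,*
$$
\varphi=v^{-1/2}\phi(z)\,e^{O((1+|z|)/\sqrt N)},\qquad \varphi'=-v^{-1}\varphi\,\{x-\bar y_I+O(1/N)\},
$$
$$
\varphi''\le v^{-1}\varphi\,\{z^2-1+C|z|/\sqrt N+Cv\}.
$$

**Proof.** Integrate out the levels to the left and right of $I$. The unsmoothed density is the $N(\bar y_I,1/N)$ density times $H_0=H_-H_+$. Each factor $H_\pm$ is constant, or is the convolution of $g$ or its reflection with a positive function. By induction along the pieces, that function is continuously differentiable with Gaussian tails. Thus $H_0\in C^2$, and (A2) gives $|H_0'|\le2BH_0$ and $H_0''\le CH_0$. Normalization gives $\log H_0(\bar y_I)=O(N^{-1/2})$.

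After smoothing, $\varphi=v^{-1/2}\phi(z)H(x)$, where, for a standard normal $G$,
$$
H(x)=E\,H_0\Big(\bar y_I+\frac{x-\bar y_I}{Nv}+\frac{hG}{\sqrt{Nv}}\Big).
$$
Hence $|H'|\le CH/(Nv)$, $H''\le CH$ and $\log H(\bar y_I)=O(N^{-1/2})$. The three claims follow by differentiation. ∎

We now prove the theorem, working on the events of Proposition 1 and of Lemma 2(a) with $\omega=\omega_k$.

*Step 1: supports outside the core.* Call $j$ *admissible* at $t$ if $\tau_{j-1}-2r<t\le\tau_j+2r$. At most two indices are admissible at any site, and they are adjacent. Every piece $I$ of a near support lies in some $(\tau_{j-1}-r,\tau_j+r]$, and we call one such $j$ its *type*. If $|I|=N$, then (E1) gives
$$
|\bar y_I-\mu_j|\le\lambda N^{-1/2}+B\Delta\min(1,2r/N)\le C\sqrt{\log n/N}.
$$
By Lemma 3, the quantities $\varphi$, $|\varphi'|$ and $\varphi''$ are at most $Cv^{-(1+i)/2}e^{-z^2/4}$, with $i=0,1,2$ respectively.

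Let $j$ be admissible at $t$, and put $U_j=[\bar y_j-s_j/2,\bar y_j+s_j/2]$. For near $S$, these three bounds are at most $Cs_j^{-1-i}$ on $U_j$. This is clear if $v\ge s_j^2/2$, which includes every piece of type $j$. Otherwise the piece has the adjacent type $j'$, and $|\bar y_I-\mu_{j'}|\le Cs_j\sqrt{\log n}=o(\Delta)$. Then $z^2\gg\log n$ on $U_j$, and the bounds are $O(n^{-10})$. Core components of type $j'$ are $O(n^{-10})$ on $U_j$ for the same reason.

Supports that are not near contribute $O(n^{-8})$, since always $v\ge1/n$. Proposition 1 now gives two facts on $U_j$.

- **(F1)** Supports outside $\mathcal C$ contribute at most $C\kappa s_j^{-1-i}$ to $f_t$, $|f_t'|$ and $f_t''$, for $i=0,1,2$ respectively.
- **(F2)** Those among them that contain any given site contribute at most $C\kappa'/s_j$ to $f_t$.

On the whole line, supports outside $\mathcal C$ contribute to $f_t$ at most $C\kappa(n^{-1}+h^2)^{-1/2}\le C\kappa\sqrt{n/\delta}/s_*=o(1/s_*)$.

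*Step 2: the mode lies on a peak.* Let $w_j(t)$ be the posterior mass of the core supports whose $j$th piece contains $t$. By (3) and Lemma 3, uniformly in $x$,
$$
f_t(x)=\sum_j\frac{w_j(t)}{s_j}\Big\{\phi\Big(\frac{x-\bar y_j}{s_j}\Big)+o(1)\Big\}+o(1/s_*).
$$
There are at most two nonzero weights, and they sum to $1-o(1)$. The corresponding centers are much more than $s_*$ apart. So there is an index $j=j(t)$ with
$$
\hat\theta_t-\bar y_j=o(s_j),\qquad \frac{w_j(t)}{s_j}\ge(1-o(1))\max_l\frac{w_l(t)}{s_l},\qquad w_j(t)\ge\frac{s_j}{3s_*}\ge\frac13\sqrt{\frac\delta{n_j}}. \tag{8}
$$
In particular, $j(t)=k$ for $\tau_{k-1}+r<t\le\tau_k-r$.

*Step 3: there is a single switch.* Near $\tau_k$, Proposition 1(ii) gives
$$
w_k(t)=(1+o(1))\{1-F_k(t-1)\}+O(n^{-10}),\qquad w_{k+1}(t)=(1+o(1))F_k(t-1)+O(n^{-10}).
$$
By (8), there is a sequence $\epsilon_n\to0$ such that
$$
j(t)=k\ \Rightarrow\ \Lambda_k(t-1)\le\omega_k+\epsilon_n,\qquad j(t)=k+1\ \Rightarrow\ \Lambda_k(t-1)\ge\omega_k-\epsilon_n. \tag{9}
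$$
If $t\notin S$, then $\theta_t=\theta_{t+1}$. Therefore
$$
f_{t+1}-f_t=\sum_{S\ni t}\Pi(S)(\varphi_{S,t+1}-\varphi_{S,t}). \tag{10}
$$

Suppose that $j(t)=k+1$ and $j(t+1)=k$. By (9) and monotonicity, both $\Lambda_k(t-1)$ and $\Lambda_k(t)$ are within $\epsilon_n$ of $\omega_k$. Since $e^{-|\omega_k|}\ge\sqrt{\delta/n}$, Lemma 2(a) and (1) give
$$
\gamma_t:=\Pi(S\in\mathcal C,\ t\in S)\ge c\Delta^2\sqrt{\delta/n}\gg\kappa' .
$$
The core part of (10) is at most $-c\gamma_t/s_k$ on $U_k$ and at least $c\gamma_t/s_{k+1}$ on $U_{k+1}$. By (F2), the other terms do not alter these signs. Thus
$$
\max_{U_{k+1}}f_{t+1}>\max_{U_{k+1}}f_t\ge\max_{U_k}f_t>\max_{U_k}f_{t+1},
$$
which contradicts $j(t+1)=k$.

So there is exactly one site $t_k^*$ with $j(t_k^*)=k$ and $j(t_k^*+1)=k+1$. By (8), $\zeta_{t_k^*}=\Delta_k+O(s_*)=(1+o(1))\Delta_k$. By (9) and Lemma 2(b),
$$
|t_k^*-Q_k(q_k)|\le\#\{t:|\Lambda_k(t)-\omega_k|\le\epsilon_n\}=o_P(\Delta^{-2}).
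$$

*Step 4: the other increments.* Let $j=j(t)$. In the equation $f_t'(\hat\theta_t)=0$, each core component of type $j$ has $\varphi/v=(1+o(1))\phi(0)s_j^{-3}$. Lemma 3, (F1) and (8) give
$$
\hat\theta_t-\bar y_j=\frac1{w_j(t)}\sum_{T\in\mathcal C:\,t\in I_j}(1+o(1))\Pi(T)(\bar y_{I_j}-\bar y_j)+O(n_j^{-1}+\kappa s_*). \tag{11}
$$
By (3), (7) and (8), it follows that
$$
|\hat\theta_t-\bar y_j|\le\frac{C}{\Delta\sqrt{\delta n_j}}+C\kappa s_* . \tag{12}
$$

Suppose now that $j(t+1)=j(t)=j$, and let $w=\max\{w_j(t),w_j(t+1)\}$. Then $\gamma_t=|w_j(t+1)-w_j(t)|\le w$. Of the densities $f_t$ and $f_{t+1}$, the one with weight $w$ has second derivative at most $-cws_j^{-3}$ on $U_j$. This follows from Lemma 3 and (F1), because $\kappa=o(w)$.

Both modes lie in $U_j$. If $x$ is the mode of the other density, then
$$
|\zeta_t|\le Cs_j^3w^{-1}\,|(f_{t+1}-f_t)'(x)|.
$$
Insert (10), and use Lemma 3, (3), (12) and (F1):
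$$
|\zeta_t|\le\frac Cw\Big[\sum_{T\in\mathcal C:\,t\in T}\Pi(T)\frac{1+D(T)}{\Delta\sqrt{\delta n_j}}+\gamma_t\kappa s_*+\kappa s_j\Big].
$$
By (7) and (8),
$$
|\zeta_t|\le C\frac\Delta\delta\,\mathbf 1\{\operatorname{dist}(t,S_0)\le r\}+C\kappa s_* . \tag{13}
$$
By (1), $\kappa s_*=o(\Delta/\sqrt n)$. All these increments are therefore $o(\Delta)$, so $\hat\tau_k=t_k^*$. ∎

### A.1.4 Proof of Theorem 2

(i) We use the following facts (Pitman and Yor, 1982). A squared Bessel process of dimension $0$ started at $1$ hits zero at a time with density $(2t^2)^{-1}e^{-1/(2t)}$. Given that time, it is a squared Bessel bridge of dimension $4$ from $1$ to $0$.

For $u\ge0$ we have $d\mathcal L=\mathcal L\,d\mathbb B$. In the clock $\frac14\int_0^u\mathcal L$, the process $\mathcal L$ is therefore a squared Bessel process of dimension $0$ started at $1$, absorbed at time $T_+=\frac14\int_0^\infty\mathcal L$. The negative half-line gives an independent copy, absorbed at time $T_-$. Put
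$$
U=\frac{T_-}{T_-+T_+},\qquad Y(v)=\frac{\mathcal L(\xi_v)}{T_-+T_+}.
$$
Then $\xi_U=0$ and $d\xi_v/dv=4/Y(v)$.

If $(U,Y(U))=(u,z)$, then $(T_-,T_+)=(u/z,(1-u)/z)$. This change of variables has Jacobian $z^{-3}$, so $(U,Y(U))$ has density
$$
\frac{z}{4u^2(1-u)^2}\exp\Big\{-\frac{z}{2u(1-u)}\Big\}.
$$
Thus $U$ is uniform, and given $U=u$, the value $Y(u)$ has the law of $u(1-u)\chi_4^2$. Given also this value, scaling shows that the two sides of $Y$ are independent squared Bessel bridges of dimension $4$ ending at zero.

This is the Markov decomposition of $\|\mathbf b\|^2$ at time $u$. Hence $Y$ has the law of $\|\mathbf b\|^2$ and is independent of $U$, which proves the representation. Since $E(1/\chi_4^2)=1/2$,
$$
E\xi_q^+=\int_0^qP(U<v)\frac{2\,dv}{v(1-v)}=-2\log(1-q),\qquad E\xi_q^-=-2\log q .
$$

(ii) Use the embedding $X_k(u)=\mathbb B(\Delta_k^2u)-\Delta_k^2|u|/2$. By convergence of Riemann sums, the rescaled oracle distribution function converges almost surely to that of $\mathcal L/\int\mathcal L$. The limit is continuous and strictly increasing, so the quantiles converge. Now apply Theorem 1.

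(iii) Combine Theorem 1 with Lemma 2(c). Independence of the limits follows from that of the walks $X_k$. ∎

### A.1.5 Proof of Theorem 3

By (13) and (1), the increments other than the $\zeta_{\hat\tau_k}$ have sum of squares at most $C(r\Delta^2/\delta^2+s_*^2\log n)=o(\Delta^2)$. The mean of all increments is $(\hat\theta_n-\hat\theta_1)/(n-1)=O(\Delta/n)$. Hence w.h.p.
$$
\hat\sigma^2=(1+o(1))\,n^{-1}\sum_k\Delta_k^2 .
$$
Part (i) now follows from Theorem 1.

For (ii), let $n_k,n_{k+1}=O(\delta)$. Then $\omega_k$ is bounded, so $\hat\tau_k-\tau_k=O_P(\Delta^{-2})$. For a large constant $R$, w.h.p. $j(t)=k+1$ and $w_{k+1}(t)\ge c$ throughout the window
$$
R\le\Delta_k^2(t-\tau_k)\le R+1 .
$$
Put $Y_k(\tau_k+u)=X_k(u)+\Delta_k^2u/2$. For $T\in\mathcal C$, summing the observations gained or lost at the two ends of $I_{k+1}$ gives
$$
\Delta_kn_{k+1}(\bar y_{I_{k+1}}-\bar y_{k+1})=Y_k(t_k)+\tilde Y(t_{k+1})+o(1+D(T)).
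$$
Here $\tilde Y=O(1+D(T))$ depends only on the right end, and it is zero if $k=K$.

Substitute this into (11) and use Proposition 1(ii). The scaled remainder is $O(\Delta+\Delta\delta\kappa s_*)=o(1)$. Uniformly on the window,
$$
\Delta_kn_{k+1}(\hat\theta_t-\bar y_{k+1})=\frac{\sum_{t'<t}p_k(t')Y_k(t')}{F_k(t-1)}+(\text{a term free of }t)+o(1).
$$
In the Brownian embedding, with $z=\Delta_k^2(t-\tau_k)$, the ratio converges uniformly on $[R,R+1]$ to
$$
G(z)=\frac{\int_{-\infty}^z\{\log\mathcal L(u)+u/2\}\mathcal L(u)\,du}{\int_{-\infty}^z\mathcal L(u)\,du}.
$$
If $G$ were constant on $[R,R+1]$, differentiation would show that $\mathbb B$ is constant there. So $G$ is almost surely nonconstant, and w.h.p. the sum of $|\zeta_t|$ over the window is at least $c/(\Delta\delta)$.

The sites outside $\hat S$ contribute at most $C\Delta^{-2}\hat\sigma=o(1/(\Delta\delta))$ to this sum. By (13), each site in $\hat S$ contributes at most $C\Delta/\delta$. Therefore $|\hat S|\ge c\Delta^{-2}\to\infty$. ∎

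### A.1.6 Proof of Theorem 4

By Proposition 1, w.h.p. $|\hat\delta-\delta|\le2r$. So $\hat h=(1+o(1))h$ with $h=(\log n/\delta)^{1/2}$. This $h$ satisfies (A3) by (A1), and it gives $\omega_k\to0$.

The bandwidth enters the proofs of Theorems 1 and 3 only through pathwise estimates, which are unchanged when it is multiplied by $1+o(1)$. Both theorems therefore hold for $\hat h$. Lemma 2(b) allows $q_k$ to be replaced by $1/2$, and the limit $\xi_{1/2}$ follows as in Theorem 2.

This holds along every sequence of signals in $\Theta_{n,k}$. Hence $R_{n,M}(\hat\tau_k)\to E(|\xi_{1/2}|\wedge M)$, which increases to $4\log2$ as $M\to\infty$.

For the lower bound, put the uniform prior on $\Theta_{n,k}$. The posterior of the location is then the oracle posterior restricted to a window. The Bayes risk is the average of $E_\theta\Psi_M(\nu_n)$, where $\nu_n$ is this posterior centered at the true location and scaled by $\Delta_k^2$, and
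$$
\Psi_M(\nu)=\inf_x\int(|u-x|\wedge M)\,\nu(du).
$$
The functional $\Psi_M$ is bounded and weakly continuous. All but a vanishing fraction of the locations are at least $\Delta^{-2}\log n$ from the ends of the window. Uniformly over these, $\nu_n$ converges in law to $\nu(du)=\mathcal L(u)\,du/\int\mathcal L$. The Bayes risk thus tends to $E\Psi_M(\nu)$.

As $M\to\infty$, the minimizers stay bounded because $\nu$ has a finite mean. So $\Psi_M(\nu)$ increases to $\int_0^1|\xi_v-\xi_{1/2}|\,dv$. By Theorem 2(i), the expectation of this integral is
$$
2\int_0^{1/2}v\,\frac{2\,dv}{v(1-v)}=4\log2 .\qquad∎
$$

### A.1.7 Proof of Theorem 5

Part (i) follows from (7), (1) and Proposition 1(i) and (iv).

For (ii), take $h=0$ and a large constant $R$. If $t$ is more than $R\Delta^{-2}$ from every change, then by (2) one level has weight at least $3/4$ at both $t$ and $t+1$. Both medians are within $o(\Delta)$ of that level.

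Now let $|t-\tau_k|\le R\Delta^{-2}$. Both medians are within $o(\Delta)$ of the interval $J$ between $\mu_k$ and $\mu_{k+1}$. We bound $f_t(x)$ from below for $x\in J$.

Consider supports with one point within $\Delta^{-2}$ of each $\tau_l$, $l\ne k$, and one point on each side of $\tau_k$ at a distance between $2R\Delta^{-2}$ and $3R\Delta^{-2}$. There are at least $c\Delta^{-2K-2}$ of them. Give the short piece the level $x$, and let each other level range within $n_j^{-1/2}$ of the corresponding $\mu_j$.

Then $\theta-\theta^0$ is a sum of boundedly many terms of two kinds. The first kind is $O(n_j^{-1/2})$ times the indicator of the $j$th true segment. The second is $O(\Delta)$ times the indicator of an interval of length $O(\Delta^{-2})$ with one end at a true change. By (E2) and (E3), $\ell(\theta)\ge-C$. The slab factors are also bounded below. Using (4) for the normalizing constant,
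$$
f_t(x)\ge c\,\frac{\varpi(K+1)}{\varpi(K)}\,\Delta^{-2}\ge\frac{c}{n\Delta^2},\qquad x\in J .
$$

The distribution functions of $\theta_t$ and $\theta_{t+1}$ differ by at most $\Pi(t\in S)\le C\Delta^2$. So $f_t$ has mass at most $C\Delta^2$ between $m_t$ and $m_{t+1}$. It follows that $|m_{t+1}-m_t|\le Cn\Delta^4+o(\Delta)=o(\Delta)$. ∎
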